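# Reducing smoothed finite-horizon reinforcement learning with resets to realizable KWIK regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Reinforcement learning (RL) can require exponentially many samples even when a simulator is available and the optimal value function $Q^*$ is exactly linear. This paper shows that, in finite-horizon problems with resets, the hardness disappears under smoothed analysis. Take any finite Markov decision process (MDP) and add independent Gaussian noise of standard deviation $\sigma$ to every mean reward. With high probability, for *every* function class and feature map that represent $Q^*$ of the perturbed MDP, RL with resets reduces to realizable KWIK online regression. The cost is polynomial in the KWIK bound, the horizon, the number of actions, the logarithm of the number of states, $1/\sigma$, and the inverse accuracy and failure probability. No Bellman completeness, action gap, coverage or regularization is assumed. For linear $Q^*$ this gives a polynomial-time algorithm, which needs no resets if the transitions are deterministic and the start state is fixed. We also show that the reduction, which tolerates a small approximation error, has no polynomial counterpart for stochastic MDPs without resets or for discounted MDPs.

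**Keywords** Reinforcement learning · Knows What It Knows (KWIK) · Smoothed analysis · Realizability · Value function approximation

**Mathematics Subject Classification (2020)** 68T05

## 1 Introduction

A basic hope behind value function approximation is that an agent can learn to act well whenever its optimal value function lies in a class that is easy to learn. Li and Littman [16] expressed this hope as a reduction. Their algorithm, REKWIRE, runs one KWIK regression learner per stage; such a learner must either predict accurately or say "I don't know". Since Bellman backups are biased, they assumed a learner whose error exceeds the bias of its labels by only a small additive term. They noted that such learners need not exist for adversarial inputs. They also suggested that the worst case may not arise in typical RL problems.

Later work showed that the obstacle is real. Suppose $Q^*$ is exactly linear in $d$ features and the horizon is $H$. Then $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ simulator calls can be necessary, even with deterministic transitions and polynomially many actions [26]; see also [25]. Positive results for noisy problems have therefore added assumptions, such as Bellman completeness, a gap between the best and second-best action, or a constant number of actions together with deterministic transitions (Section 5).

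We take up the suggestion about typical problems, in the sense of smoothed analysis [21]. An adversary chooses a finite-horizon MDP with arbitrary transitions. Each mean reward is then perturbed, once, by small independent Gaussian noise. Finally the adversary sees the noise and chooses any features and any function class that represent the optimal values of the resulting MDP. The agent may reset the environment to states it has seen.

Our main result is that RL in this model reduces to *realizable* KWIK regression with polynomial overhead (Corollary 1). The base learner is a black box, and it needs a guarantee only for unbiased labels. Thus, with resets and polynomially many actions, exponential hardness requires a degenerate reward function. For a typical reward function, no KWIK-learnable representation of $Q^*$ makes the problem hard. For linear $Q^*$, $A$ actions and $L$ of order $\log(|S|A/\delta)$, where $S$ is the state space and $\delta$ the failure probability, we obtain $\epsilon$-optimal behavior in polynomial time with

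$$\tilde O\!\left(\frac{d^2AH^8L}{\epsilon^2}+\frac{d^3A^5H^{10}L^6}{\sigma^2}\right)$$

simulator calls. The features must represent $Q^*$ *after* the perturbation. The result describes typical instances, and it does not let an agent solve a given hard instance by adding noise to it.

The result does not follow from bounds that assume an action gap. Among exponentially many states, the smallest gap can remain exponentially small after perturbation. Nor is it enough that near-ties are unlikely along the optimal trajectory. The features determine where the learner abstains, so the adversary can lead the agent to the near-ties. We instead prove that near-ties form only small clusters, from every starting point at once. An agent can solve such a cluster exhaustively and ignore the remaining near-ties. Doing so roughly squares the error of its value estimates, and repeated squaring produces labels that the KWIK learner cannot tell from unbiased ones.

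Section 2 defines the regression problem. Section 3 proves the structure theorem and gives the reduction. Section 4 shows that resets and the finite horizon are both needed. Section 5 reviews earlier work, and Section 6 lists open questions.

## 2 KWIK online regression

We use the realizable case of the protocol in [16, 17, 22].

**Definition 1** Let $\mathcal F$ be a class of functions with values in $[-1,1]$, and let $f\in\mathcal F$ be unknown. In each round:

1. An adversary, who may use the whole history and private randomness, presents an input $v$.
2. The learner outputs a *valid* prediction $\hat y\in[-1,1]$, or abstains by outputting $\perp$.
3. After $\perp$, it receives a fresh label $y\in\{-1,1\}$ with conditional mean $f(v)$.

The learner has *KWIK bound* $\zeta(\alpha,\delta)\ge1$ if, given $\alpha$ and $\delta$, with probability at least $1-\delta$ all its valid predictions satisfy $|\hat y-f(v)|\le\alpha$ and it abstains at most $\zeta(\alpha,\delta)$ times.

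**Assumption 1** We are given a learner $\mathcal A_0$ for $\mathcal F$ with KWIK bound $\zeta(\alpha,\delta)$.

We call $\mathcal A_0$ *efficient* if its KWIK bound and its time per round are polynomial in $1/\alpha$, $1/\delta$ and the input dimension. Bounded linear functions have an efficient learner [22]. Unlike [16], we assume nothing about how $\mathcal A_0$ behaves on biased labels.

## 3 Reinforcement learning with realizable optimal values

### 3.1 Preliminaries

An MDP has a finite state set $S$, partitioned into stages $S_1,\dots,S_H$, and $A\ge2$ actions. Let $X$ be the set of state–action pairs. Playing $x\in X$ at stage $h$ yields a reward in $[-1,1]$ with mean $r(x)$, and a next state in $S_{h+1}$ drawn from $P(\cdot\mid x)$. After stage $H$ the process enters a terminal state of value zero.

We write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions, and fix a deterministic optimal policy $\pi^*$. The *gap* of $(s,a)$ is $V^*(s)-Q^*(s,a)$. The expected loss of an agent in an episode equals the expected sum of the gaps of its actions [16, Lemma 2]. We therefore aim for gaps of at most $\epsilon/H$, where $\epsilon\in(0,1]$.

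The agent observes states and can test them for equality. For any state $s$ it has seen, it can evaluate features $\phi(s,a)$. It can also call a simulator at $(s,a)$, which returns a fresh reward and next state. This is RL *with resets*, also called local access. Start states may be chosen adversarially.

**Assumption 2** For every stage $h$ there is $f_h\in\mathcal F$ such that $|f_h(\phi(x))-Q^*(x)/H|\le\xi$ for all pairs $x$ at stage $h$.

**Definition 2** The *$\sigma$-smoothing* of an MDP with mean rewards $\bar r$ shifts the reward of each pair $x$ by $\sigma g(x)$. The $g(x)$ are independent standard Gaussians, drawn once and then fixed. Thus $r=\bar r+\sigma g$.

### 3.2 Near-ties in smoothed MDPs

Let $G(t)$ be the set of states $s$ at which some action other than $\pi^*(s)$ has gap at most $t$. Let $\rho_x(s)$ be the probability of visiting $s$ at a later stage when we play $x$ and then follow $\pi^*$. Note that $\sum_s\rho_x(s)\le H$.

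Fix $\kappa\ge1$. At scale $t$, a state $s$ is *heavy* for $x$ if $\rho_x(s)\ge\kappa t$, and *light* otherwise. The *cluster* $K_t(x)$ is the smallest set $K$ containing every state of $G(t)$ that is heavy for $x$ or for some pair $(s,a)$ with $s\in K$.

**Definition 3** For $\kappa,L\ge1$, an MDP is *$(\kappa,L)$-tame* if, for every $x\in X$ and every power of two $t\le1/\kappa$,

$$|K_t(x)|\le L, \tag{1}$$

$$\sum_{s\in G(t)\text{ light for }x}\rho_x(s)\le L\kappa t. \tag{2}$$

Tameness is weaker than two familiar conditions. If every action other than $\pi^*(s)$ has gap at least $\Delta\in(0,1]$, the MDP is $(2/\Delta,1)$-tame. If the margin condition $\sum_{s\in G(t)}\rho_x(s)<\kappa t$ holds for all $x$ and $t$, it is $(\kappa,1)$-tame. A tame MDP, however, may have pairs that lead with certainty to an arbitrarily close tie.

**Theorem 1** *Let $\sigma,\delta\in(0,1)$, let $L\ge2\ln(3|X|/\delta)$ be an integer, and let $\kappa=16A^2H\sqrt L/\sigma$. For any MDP, with probability at least $1-\delta$, its $\sigma$-smoothing is $(\kappa,L)$-tame and $\max_x|g(x)|\le\sqrt L$.*

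*Proof* Put $\lambda=2\sqrt L/\sigma$, so that $\kappa=8A^2H\lambda$. Both $G(t)$ and $\rho$ depend on the noise. We separate them by conditioning on the optimal solution, as Dyer, Frieze and McDiarmid [5] did for linear programs.

*Conditioning.* Almost surely each state has a unique optimal action. For a deterministic policy $\pi$, let

$$b^\pi(s,a)=V^\pi(s)-\sum_{s'}P(s'\mid s,a)V^\pi(s').$$

These numbers depend only on the rewards $r(s,\pi(s))$, $s\in S$. By the Bellman equation, $\pi$ is the unique optimal policy exactly when $r(s,a)<b^\pi(s,a)$ for all $s$ and all $a\ne\pi(s)$.

Condition on $\pi^*$ and on all rewards $r(s,\pi^*(s))$. This fixes $\rho$ and $b=b^{\pi^*}$. Each remaining reward is subject to its own separate constraint. These rewards are therefore independent Gaussians conditioned on $r(x)<b(x)$, and the gap of $x$ is $b(x)-r(x)$.

The event $\max_x|g(x)|\le\sqrt L$ fails with probability at most $|X|e^{-L/2}\le\delta/3$. It implies

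$$b(s,a)\ge\bar r(s,a)-\sigma\sqrt L\quad\text{whenever }a\ne\pi^*(s). \tag{3}$$

The conditioning determines whether (3) holds. It thus suffices to show that, when (3) holds, tameness fails with conditional probability at most $2\delta/3$.

By Lemma 1 in the Appendix, each non-optimal pair then has gap at most $t$ with conditional probability at most $\lambda t$. So the events $\{s\in G(t)\}$ are conditionally independent, and each has probability at most $q=A\lambda t$. Fix $x$ and $t\le1/\kappa$.

*Clusters.* For $x$, list the states heavy for $x$. For each state $s$, list the states heavy for some $(s,a)$. These lists are fixed by the conditioning, and each has at most $D=AH/(\kappa t)$ entries.

If $|K_t(x)|\ge L$, breadth-first search of the cluster discovers $L$ distinct states of $G(t)$. Record for each one the rank of its parent in the search, and its position in the parent's list. The record is an $L$-element subset of $[L]\times[\lfloor D\rfloor]$, and it determines the $L$ states. There are at most $(eD)^L$ records. Hence (1) fails with probability at most

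$$(eDq)^L=(e/8)^L\le e^{-L}.$$

*Light states.* Let $Y$ be the left side of (2) divided by $\kappa t$. It is a sum of independent variables in $[0,1]$, and $\mathbf EY\le qH/(\kappa t)\le1/16$. Therefore $\mathbf Ee^Y\le\exp((e-1)\mathbf EY)\le2$, and (2) fails with probability at most $2e^{-L}$.

*All scales.* Let $t_*=\delta/(3\lambda|X|)$. Except with probability $\delta/3$, the set $G(t_*)$ is empty, which settles every $t\le t_*$. At most $|X|/\delta$ powers of two lie in $(t_*,1/\kappa]$. A union bound over these and over $x$ contributes at most $3e^{-L}|X|^2/\delta\le\delta/3$. □

### 3.3 The reduction

For the rest of Section 3, fix a $(\kappa,L)$-tame MDP and put

$$C=8HL^2\kappa.$$

For $t\le1/C$, let $u(t)$ be the largest power of two with $Cu(t)^2\le t$. Then

$$u(t)\ge\tfrac12\sqrt{t/C}\ge t/2\qquad\text{and}\qquad u(t)\le1/\kappa. \tag{4}$$

Algorithm 1 turns an oracle for $Q^*$ with error $u(t)/4$ into an estimate with error $t/4$. It follows the oracle while the best action is clear. When the best action is unclear, it recurses only if many rollouts have stopped at that same state. The oracle may be randomized and adaptive, and it may answer the same question differently at different times.

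---

**Algorithm 1** SHARPEN$(x,t,\mathcal O)$, with failure parameter $\beta$

Set $u=u(t)$ and $N=\lceil128H^4t^{-2}\ln(3/\beta)\rceil$. Return EVAL$(x)$. Within this call, EVAL is run at most once per pair and its result is stored.

EVAL$(x')$:

1. Generate $N$ rollouts, each beginning with $x'$. At each later nonterminal state $s$, ask $\mathcal O(s,a)$ for all $a$. If one answer exceeds all others by more than $u/2$, play that action. Otherwise *stop* the rollout at $s$.
2. Call $s$ *popular* if more than $2L\kappa uN$ rollouts stopped there.
3. Score each rollout by its total reward plus
   - zero, if it reached the terminal state;
   - $\max_a\text{EVAL}(s,a)$, if it stopped at a popular state $s$;
   - the largest answer it received at its stopping state, otherwise.
4. Return the average score.

---

An oracle answer is *accurate* if it is within $u/4$ of $Q^*$. We call a run of EVAL$(x')$ an *evaluation*. It is *faulty* if all answers in its step 1 are accurate, yet one of the following fails:

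- **(a)** The average over rollouts of the total reward plus $V^*$ of the final state is within $t/(8H)$ of $Q^*(x')$.
- **(b)** At most $2L\kappa uN$ rollouts stop at states that are light for $x'$ at scale $u$.

**Theorem 2** *In a $(\kappa,L)$-tame MDP, let $t\le1/C$ and $\beta\in(0,1)$. In SHARPEN$(x,t,\mathcal O)$:*

*I. Given the history before it starts, each evaluation is faulty with probability at most $\beta$.*

*II. As long as all answers are accurate and no evaluation is faulty, at most $2LA$ evaluations are started, and the number of simulator and oracle calls is at most*
$$W(t)=2^{10}LA^2H^5t^{-2}\ln(3/\beta).$$

*III. Under the same conditions, the output is within $t/4$ of $Q^*(x)$.*

*Proof* Suppose the answers at $s$ are accurate. If one leads by more than $u/2$, its action is $\pi^*(s)$. Otherwise, one of the two leading actions differs from $\pi^*(s)$, and its gap is at most $u/4+u/2+u/4=u$. So rollouts follow $\pi^*$ and stop only in $G(u)$.

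For part I, we may replace any inaccurate answer by the true value, since this can only enlarge the event in question. Condition on the past before a rollout. Accumulated reward plus $V^*$ of the current state is a martingale with mean $Q^*(x')$. Its stopped value has the same mean and lies in $[-H,H]$. By the Azuma–Hoeffding inequality, (a) fails with probability at most $2\exp(-Nt^2/(128H^4))\le2\beta/3$.

The rollout stops at $s$ with conditional probability at most $\rho_{x'}(s)$. By (2), it stops at a light state with conditional probability at most $L\kappa u$. So (b) fails with probability at most $\exp(-2N(L\kappa u)^2)$, which is at most $\beta/3$ by (4).

For part II, (b) implies that every popular state is heavy for the pair being evaluated. It also lies in $G(u)$. By induction, every evaluated pair other than $x$ has its state in $K_u(x)$. By (1), there are at most $1+LA\le2LA$ evaluations. Each makes at most $NH(A+1)$ calls, which gives the bound $W(t)$.

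For part III, consider the rollouts of one evaluation that stop at unpopular states. By (b), those at light states form a fraction at most $2L\kappa u$. By (1), at most $L$ states of $G(u)$ are heavy, and each unpopular one receives a fraction at most $2L\kappa u$. The total fraction is at most $4L^2\kappa u$. Each of these rollouts uses a value within $u/4$ of $V^*$, so together they contribute error at most

$$L^2\kappa u^2=\frac{Cu^2}{8H}\le\frac t{8H}.$$

Combined with (a), the error of an evaluation is at most $t/(4H)$ plus the largest error among the later-stage evaluations it uses. There are at most $H$ stages. □

Algorithm 2 is the reduction. Like REKWIRE, it keeps one learner per stage. When a learner abstains, the label is computed by repeatedly sharpening the predictions of later stages. The parameters are

$$t_0=\min\Big\{\frac\epsilon H,\ \frac1{(4C)^3},\ \frac1{2^{16}LA^2H^5}\Big\},\qquad \zeta=\zeta\Big(\frac{t_0}{8H},\frac\delta{3H}\Big),$$

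$$\eta=\min\Big\{\frac{t_0}2,\ \frac\delta{3H\zeta}\Big\},\qquad\beta=\eta^{11}.$$

---

**Algorithm 2** RL with resets by reduction to $\mathcal A_0$

Start $H$ copies of $\mathcal A_0$, with accuracy $t_0/(8H)$ and failure probability $\delta/(3H)$. At every state $s$ of every episode, play an action maximizing PREDICT$(s,a)$.

PREDICT$(x)$:

1. Give $\phi(x)$ to the learner for the stage of $x$. If it outputs a valid $\hat y$, return $H\hat y$.
2. Otherwise compute $\hat q=\text{ESTIMATE}(x,\eta)$, clipped to $[-H,H]$.
3. Give the learner a random label in $\{-1,1\}$ with mean $\hat q/H$, and return $\hat q$.

ESTIMATE$(x,t)$:

1. If $t\ge t_0$, return PREDICT$(x)$.
2. Otherwise return SHARPEN$(x,t,\text{ESTIMATE}(\cdot,u(t)))$.

---

**Theorem 3** *Suppose the MDP is $(\kappa,L)$-tame, and Assumptions 1 and 2 hold with $\xi\le\eta/(8H)$. With probability at least $1-\delta$, over an unlimited number of episodes of Algorithm 2:*

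*I. Every action played in an episode has gap at most $\epsilon/H$.*

*II. The learners abstain at most $H\zeta$ times in total.*

*III. Apart from $A$ learner calls per step, the total number of simulator and learner calls is at most $M=H\zeta\eta^{-10}$.*

*Proof* *The cost of one label.* For $t<t_0$, (4) and the choice of $t_0$ give

$$u(t)\ge t^{1/2}(4C)^{-1/2}\ge t^{2/3},\qquad W(t)\le t^{-3}\ln(3/\beta).$$

Let $\eta_1=\eta$ and $\eta_{j+1}=u(\eta_j)$, and let $J$ be the first index with $\eta_{J+1}\ge t_0$. Then $\eta_j\ge\eta^{(2/3)^{j-1}}$ for $j\le J$. Write $\ell=\ln(1/\eta)$. Since $\eta_J<t_0\le e^{-12}$, we have $\ell\ge12(3/2)^{J-1}$. Also $\ln(3/\beta)\le12\ell$.

Count the simulator and PREDICT calls made by ESTIMATE$(x,\eta)$, leaving out the work done inside those PREDICT calls. While the conditions of Theorem 2(II) hold, this count is at most

$$\prod_{j=1}^JW(\eta_j)\le\eta^{-9}(12\ell)^J\le\eta^{-10}, \tag{5}$$

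where the last step is Lemma 2. Each evaluation begins with a simulator call, so (5) also bounds the number of evaluations.

*An ideal run.* Change step 3 of PREDICT so that the label has mean $f_h(\phi(x))$, and keep everything else, including the computation of $\hat q$. Since $\eta<t_0$, that computation consults only learners at later stages. Each learner therefore receives its label before its next input, and it faces exactly the protocol of Definition 1.

Except with probability $\delta/3$, all $H$ learners meet their guarantees. By Theorem 2(I), except with probability $M\beta=H\zeta\eta\le\delta/3$, none of the first $M$ evaluations is faulty. Assume both events.

We claim that every PREDICT call has error at most $t_0/4$, that every ESTIMATE$(\cdot,t)$ call has error at most $t/4$, and that at most $M$ evaluations ever start. We argue by induction on time.

- A valid prediction has error at most $H(t_0/(8H)+\xi)\le t_0/4$.
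- A SHARPEN call has received only accurate answers so far, so Theorem 2(II) and (III) apply to it.
- After an abstention, PREDICT therefore has error at most $\eta/4\le t_0/4$.
- There are at most $H\zeta$ abstentions, and (5) bounds the work charged to each.

This proves the claim, together with parts II and III for the ideal run. A greedy action has gap at most $t_0/2\le\epsilon/H$, which is part I.

*The real run.* Couple the two runs by using the same randomness, with one uniform variable for each label. They agree until a label differs. When $\hat q$ is within $\eta/4$ of $Q^*(x)$, the two label means differ by at most $\eta/(4H)+\xi\le\eta$. The labels then differ with probability at most $\eta$. Over at most $H\zeta$ labels, this adds at most $\delta/3$ to the failure probability. □

Theorems 1 and 3 together give the main result. The event in Theorem 1 does not involve the representation, so the representation may be chosen after the noise.

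**Corollary 1** *Take any finite $H$-stage MDP with rewards in $[-1/2,1/2]$. Let $L=\lceil2\ln(3|X|/\delta)\rceil$ and $0<\sigma\le1/(2\sqrt L)$, both known to the agent. With probability at least $1-\delta$, the $\sigma$-smoothing has the following property.*

*For every $\epsilon$, every class $\mathcal F$ with an efficient KWIK learner, and every $d$-dimensional feature map satisfying Assumption 2 with $\xi\le\eta/(8H)$, Algorithm 2 with resets plays only actions of gap at most $\epsilon/H$, with probability at least $1-\delta$. On the same event, its total number of simulator calls and its time per step are polynomial in*

$$d,\ H,\ A,\ \log|S|,\ 1/\sigma,\ 1/\epsilon,\ 1/\delta.$$

*The tolerance $\eta/(8H)$ is inverse polynomial in these quantities.*

The upper bound on $\sigma$ serves only to keep rewards in $[-1,1]$. For deterministic transitions, the corollary bounds the number of suboptimal episodes in the ordinary online protocol.

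**Corollary 2** *In Corollary 1, suppose the transitions are deterministic and the start state is fixed; rewards may be noisy. Then resets are unnecessary. With probability at least $1-\delta$, in all but $M+H\zeta$ episodes, the mean rewards along the trajectory sum to within $\epsilon$ of the optimum.*

*Proof* Store an action sequence leading to each state seen. A simulator call can then be carried out in one episode. If a learner abstains during an ordinary episode, finish that episode arbitrarily, spend further episodes completing the PREDICT call, and start afresh. At most $H\zeta$ episodes are interrupted, and at most $M$ are spent on simulation. In every other episode the gaps sum to at most $\epsilon$. □

### 3.4 Linear value functions

The large exponent in Theorem 3 comes from treating $\mathcal A_0$ as a black box. A linear learner amplifies label errors by only about $\sqrt d$, so one round of sharpening is enough.

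**Theorem 4** *Suppose the MDP is $(\kappa,L)$-tame and $Q^*(x)=\mathbf w_h^\top\phi(x)$ at each stage $h$, where $\phi(x)\in\mathbb R^d$, $\|\phi(x)\|\le1$, and $\|\mathbf w_h\|\le B$ for a known $B\ge1$. There is an algorithm with resets that, with probability at least $1-\delta$, takes polynomial time per step, plays only actions of gap at most $\epsilon/H$, and makes*

$$\tilde O\big(d^2AH^8L/\epsilon^2+d^3AH^6LC^2\big)$$

*simulator calls in total. Here $\tilde O$ hides logarithms of $d,H,A,B,C,1/\epsilon$ and $1/\delta$.*

*Proof* For an integer $\zeta\ge1$, put $t=\min\{1/(16\zeta C),\ \epsilon/(H\sqrt\zeta)\}$. Choose the least $\zeta$ with $2^\zeta>(1+16\zeta B^2/t^2)^d$. Then $\zeta=\tilde O(d)$.

At each stage keep examples $(\phi_i,\hat q_i)$ and the matrix $\Lambda=(t/4B)^2I+\sum_i\phi_i\phi_i^\top$. Redefine PREDICT$(x)$ as follows, with $\phi=\phi(x)$.

- If $\phi^\top\Lambda^{-1}\phi\le1$, return $\phi^\top\Lambda^{-1}\sum_i\phi_i\hat q_i$.
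- Otherwise compute $\hat q=\text{SHARPEN}(x,t,\text{PREDICT})$, store $(\phi,\hat q)$, and return $\hat q$.

Each stored example at least doubles $\det\Lambda$. After $\zeta$ examples, the determinant could have grown by a factor of at most $(1+16\zeta B^2/t^2)^d$. So each stage stores fewer than $\zeta$ examples.

Suppose the stored values have errors $e_i$ with $|e_i|\le t/4$. By Cauchy–Schwarz, a prediction has error

$$\Big|\phi^\top\Lambda^{-1}\Big(\sum_i\phi_ie_i-(t/4B)^2\mathbf w_h\Big)\Big|\le(\sqrt\zeta+1)\frac t4\le\frac{\sqrt\zeta\,t}2\le\frac18\sqrt{t/C}\le\frac{u(t)}4.$$

So the answers given to SHARPEN are accurate. Unless an evaluation is faulty, the next stored value again has error at most $t/4$.

By induction, at most $2LAH\zeta$ evaluations start before a fault occurs. With $\beta=\delta/(2LAH\zeta)$, there is no fault with probability at least $1-\delta$. Greedy actions then have gap at most $\sqrt\zeta\,t\le\epsilon/H$. The number of simulator calls is at most $2LAH\zeta\cdot NH$. The bound follows from $t^{-2}\le256\zeta^2C^2+H^2\zeta/\epsilon^2$. □

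For a smoothed MDP, Theorem 1 gives $C=128A^2H^2L^{5/2}/\sigma$. Substituting this value gives the bound in the introduction.

## 4 Limits of the reduction

Corollary 1 uses resets, and its recursion ends at the last stage. We show that both are needed even after smoothing. The second point bears on a question in [16], which asks for a reduction for discounted RL that avoids conversion to a finite horizon. When only the discounted $Q^*$ is assumed to be nearly realizable, no polynomial reduction exists.

### 4.1 Problems

The construction builds on the hidden-vector games of [24–26]. The agent repeatedly guesses the coordinates of a hidden vector, and it learns nothing until its guesses are correlated with that vector.

Let $n$ be a large cube, $m=n^{2/3}$ and $\gamma=1-1/n$. The actions are $\pm1$. The hidden vector is $\theta\in\{\pm1\}^n$, extended by $\theta_{n+i}=\theta_i$. For a string $z$ of at most $2n$ signs, let

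$$k_\theta(z)=n+2m-\sum_{i\le|z|}\frac{1-z_i\theta_i}2 .$$

Call $z$ *typical* if the sum, which counts wrong guesses, is within $m$ of $|z|/2$. For fixed $z$ and uniform $\theta$, Hoeffding's inequality gives

$$\Pr[z\text{ is not typical}]\le2e^{-n^{1/3}/2}. \tag{6}$$

Let $\theta[z]$ be $\theta$ with its first $\min\{|z|,n\}$ coordinates overwritten by those of $z$. A *promise* is either the zero polynomial or one of

$$p_{z,j}(\theta)=c_j\big(1-2(k_\theta(z)-j)^2\big),\qquad c_j=\gamma^{-2n-1}(2m+1)(j/n)^{12},$$

where $|z|=2n$ and $j\in\{m,\dots,3m\}$. Here $c_j=\Theta(n^{-10/3})$, so every promise is $O(n^{-4/3})$ in absolute value on the cube.

There are two kinds of states, and transitions do not depend on $\theta$.

- At a *guessing state* $(p,z)$, with $|z|<2n$, action $a$ leads to $(p,za)$. If $|za|=2n$, it leads instead to the checking state $(za,j)$, with $j$ uniform in $\{m,\dots,3m\}$.
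- At a *checking state* $(z,j)$, action $+1$ leads to $(p_{z,j},\emptyset)$ and action $-1$ leads to $(0,\emptyset)$.

The start state is $(0,\emptyset)$. Put

$$U_\theta(p,z)=p(\theta[z])+(k_\theta(z)/n)^{12}.$$

Define $\tilde Q_\theta((p,z),a)=\gamma^{-|z|}U_\theta(p,za)$. For a checking pair leading to $(p',\emptyset)$, define $\tilde Q_\theta=\gamma U_\theta(p',\emptyset)$. Each of these values is a polynomial in $\theta$ of degree at most 12.

Let $Q_\theta=\tilde Q_\theta$, with one exception: if $z$ is not typical and $a\ne\theta_{|z|+1}$, set $Q_\theta((p,z),a)=\gamma^{-|z|}U_\theta(p,z)-1$. With $V_\theta=\max_aQ_\theta$, define deterministic rewards

$$r_\theta(x)=Q_\theta(x)-\gamma\sum_{s'}P(s'\mid x)V_\theta(s').$$

Then $Q_\theta$ is the optimal value function of this $\gamma$-discounted MDP.

The finite-horizon version has $H=n^2$ copies of these states. Before stage $H$, a step pays $r_\theta$ and follows the transition above with probability $\gamma$. Otherwise it enters a dead state. Dead states lead only to dead states, and their two actions pay $0$ and $-1$; we use these constants as $Q_\theta$ and $\tilde Q_\theta$ there. At stage $H$ every pair pays $Q_\theta$. The optimal value function is again $Q_\theta$ at every stage.

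In both versions we attach to each state a tag in $\{1,\dots,4^n\}$, redrawn uniformly at every transition. Then $\log|S|=O(n)$. Rewards and values are $O(1)$. We omit the constant rescaling that brings rewards into $[-1/2,1/2]$ and features into the unit ball.

### 4.2 Results

**Theorem 5** *Let $\sigma=n^{-8}$. With probability $1-o(1)$, the $\sigma$-smoothing of each MDP above has $Q^*$ within $2^{-n}$ of a linear function of $d=O(n^{12})$ bounded features, with weight norm $O(\sqrt d)$. These features can be chosen so that the following holds. Let an agent observe at most $T=\exp(n^{1/3}/4)$ transitions of either*

*I. the finite-horizon version, without resets, or*

*II. the discounted version, with resets,*

*and then choose an action for the start state. For some $\theta$, that action has gap $\Omega(1/n)$ with probability at least $1/3$.*

*Proof* *Optimal actions.* At $(p,z)$, the correct guess $a=\theta_{|z|+1}$ leaves $U_\theta$ unchanged, and the wrong guess lowers $k_\theta$ by one. There are three cases.

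- If $z$ is typical and $|z|<n$, then $k_\theta(z)\ge n/2+m$. The twelfth power falls by $\Omega(1/n)$, while the promise changes by $O(n^{-4/3})$.
- If $z$ is typical and $|z|\ge n$, the promise does not change. Since $k_\theta(z)\ge m$, the power falls by $\Omega(n^{-14/3})$.
- If $z$ is not typical, the wrong guess has gap one by definition.

Hence $V_\theta(p,z)=\gamma^{-|z|}U_\theta(p,z)$. At a checking state, $k_\theta(z)-j$ is an integer. The two actions therefore differ in value by at least $\gamma c_j$, and

$$V_\theta(z,j)=\gamma\big(c+c_j\mathbf 1[k_\theta(z)=j]\big),\qquad c=(1+2m/n)^{12}.$$

Every non-optimal action thus has gap $\Omega(n^{-14/3})$. At the start state the optimal action is $\theta_1$, and the other action has gap $\Omega(1/n)$.

*Rewards.* Checking pairs have reward zero. So do guessing pairs with $z$ typical and $|za|<2n$. If $z$ and $za$ are typical and $|za|=2n$, then $k_\theta(za)\in\{m,\dots,3m\}$. Averaging over $j$ cancels the twelfth power and leaves

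$$r_\theta((p,z),a)=\gamma^{1-2n}p(z_1,\dots,z_n)-\gamma^2c.$$

None of these rewards depends on $\theta$.

*Features.* With probability $1-o(1)$, every $g(x)$ is $O(\sqrt n)$, and for every untagged pair the average of $g$ over tags is $O(\sqrt n\,2^{-n})$. The perturbation then changes values by $O(\sigma n^{5/2})=o(n^{-14/3})$, so the optimal policy is unchanged. That policy ignores tags, so each future step contributes a mixture of tag averages. Hence

$$|Q^*(x)-Q_\theta(x)-\sigma g(x)|\le2^{-n}.$$

Let $\phi(x)$ consist of the multilinear coefficients of $\theta\mapsto\tilde Q_\theta(x)$, followed by the coordinate $Q_\theta(x)-\tilde Q_\theta(x)+\sigma g(x)$. The weights are the monomials of $\theta$ of degree at most 12, followed by 1. By Parseval's identity, $\|\phi(x)\|=O(1)$. The features depend on $\theta$ only at guessing states whose string is not typical.

*Indistinguishability.* Run the agent in a reference environment that has the same transitions and noise, but always uses the $\theta$-free rewards and features above. Draw $\theta$ uniformly and independently of this run. The run agrees with the true one unless it meets a string that is not typical or, in case I, reaches stage $H$ alive.

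By (6), the first event has probability $O(Te^{-n^{1/3}/2})=o(1)$. Without resets, the second has probability at most $T\gamma^{H-1}=o(1)$. So the agent outputs $\theta_1$ with probability at most $1/2+o(1)$. Averaging over $\theta$ completes the proof. □

The error $2^{-n}$ is far below the tolerance in Corollary 1. The finite-horizon instances of part I are therefore solvable in polynomial time once resets are allowed.

## 5 Related work

Our starting point is [16], from which we take the use of one KWIK learner per stage. Szita and Szepesvári [23] study KWIK learning under misspecification. For linear classes, an error amplification of order $\sqrt d$ is in general unavoidable with polynomially many queries, up to logarithmic factors [4, 14].

With $Q^*$ realizable and nothing else assumed, RL is statistically hard [25, 26] and computationally hard [12]. A gap does not remove the hardness in the online protocol [24]. Section 4 adapts ideas from [24–26], including termination with a fixed probability at each step [24]. The authors of [26] anticipate a few-action version of the bound in [24], and note that the bound in [25] extends to discounting. We include Section 4 to show that these two obstacles survive smoothing.

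The closest positive results each add an assumption:

- deterministic transitions and rewards [27];
- a uniform gap, with a simulator or revisits [4, 15];
- a constant number of actions and deterministic transitions, with query cost polynomial in $(dH/\epsilon)^A$ [26];
- coverability, with resets [20];
- linearity of the KL-regularized optimal value function, with resets [8];
- linear Bellman completeness [6].

Perturbing rewards supplies none of these in general. For polynomially many actions, Theorem 4 recovers polynomial learnability under a gap as a special case of tameness. Recursive evaluation at uncertain states also appears in [20].

That value errors can have a second-order effect is a known idea. Farahmand [7] uses it under a margin condition. SmoothCruiser [9] uses the smoothness of regularized backups to obtain an accurate estimate from estimates of roughly square-root accuracy, and our recursion over scales follows that pattern. Here the backups are not smooth, and a margin condition can fail at the very pairs where labels are requested. The cluster bound in Theorem 1 and the treatment of popular states in Theorem 2 address this difficulty. Algorithm 1 can be seen as a heavily pruned form of sparse sampling [13], in the spirit of planners whose cost depends on the number of near-optimal branches [10, 11].

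Smoothed analysis is due to Spielman and Teng [21]. Beier and Vöcking [2] use gaps created by perturbation in discrete optimization, and our conditioning argument comes from [5]. Smoothed analyses of MDPs and games [1, 3, 18, 19] concern explicitly given instances, with cost measured against the number of states. In our setting only its logarithm may appear.

## 6 Discussions and conclusions

For finite-horizon MDPs with Gaussian-perturbed rewards and resets, a KWIK-learnable representation of $Q^*$ is enough for efficient RL. The reason is a property of the MDP alone: its near-ties form small clusters. Several questions remain.

First, we perturb every state–action pair independently. It would be useful to know whether a perturbation with a short description suffices. Theorem 1 also relies on the conditional bound in Lemma 1, which fails near the lower end of a uniform distribution. We have not proved the theorem for arbitrary bounded densities.

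Second, the exponents are large, especially in the black-box reduction. We have not tried to optimize them, and we do not know whether the dependence on $\log|S|$ is necessary.

Finally, resets can be removed for deterministic transitions with a fixed start state, but not in general. Which intermediate classes of dynamics admit a fully online smoothed guarantee is open.

## Appendix: Lemmas

**Lemma 1** *Let $Y\sim\mathcal N(0,\sigma^2)$, $L\ge1$ and $b\ge-\sigma\sqrt L$. For all $t>0$,*
$$\Pr[Y\ge b-t\mid Y<b]\le2\sqrt L\,t/\sigma.$$

*Proof* If $b\ge0$, the interval $[b-t,b)$ has probability at most $t/(\sigma\sqrt{2\pi})$, and $\Pr[Y<b]\ge1/2$. The ratio is at most $t/\sigma$.

Otherwise write $b=-\sigma v$ with $0<v\le\sqrt L$, and let $\varphi$ be the standard normal density. The interval has probability at most $t\varphi(v)/\sigma$. The standard lower bound on Mills' ratio gives

$$\Pr[Y<b]\ge\frac{2\varphi(v)}{v+\sqrt{v^2+4}}\ge\frac{\varphi(v)}{1+v}.$$

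The ratio is at most $(1+\sqrt L)t/\sigma$. □

**Lemma 2** *If $J\ge1$ is an integer and $\ell\ge12(3/2)^{J-1}$, then $(12\ell)^J\le e^\ell$.*

*Proof* The function $\ell/\ln(12\ell)$ increases for $\ell\ge12$, so it suffices to take $\ell=12(3/2)^{J-1}$. Then $\ln(12\ell)\le(J+9)/2$, and we need $J(J+9)/2\le12(3/2)^{J-1}$. This holds for $J=1,2,3$. From $J=3$ on, the left side grows by a factor less than $3/2$ at each step. □
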